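# High Probability Guarantees and the Sharp Overfitting Exponent of Nonconvex SGD under a Population PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2022) showed that stochastic gradient descent (SGD) with replacement reaches excess risk $\tilde O(\sigma^2/n+1/n^2)$ with high probability on smooth nonconvex problems with heavy-tailed noise. Their theorem uses $n^2$ steps, more samples than dimensions, and the Polyak–Łojasiewicz (PL) condition for both the population and the empirical risk. Later dimension-free results still require curvature of the training objective. We obtain the rate in $O(n)$ steps and in any dimension, assuming the PL condition for the population risk alone and a tail condition only at its minimizers. We also determine how long the guarantee lasts. For a fixed condition number $\kappa>1$ and $T=n^\alpha$ steps, where $1\le\alpha<1+1/(4\kappa)$, the worst-case excess risk is

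$$n^{\max\{-1,\;8\kappa(\alpha-1)-2\}+o(1)}.$$

Thus SGD keeps the optimal rate for polynomially many passes, and can begin to overfit at $T=n^{1+1/(8\kappa)+o(1)}$. The lower bound holds in dimension $O(n\log n)$, with bounded noise and a quadratic population risk.

## 1. Introduction

SGD usually visits each training example many times. Once an example is reused, its gradient is a biased estimate of the population gradient. A guarantee for a single run must therefore control this bias together with the sampling noise, which may be heavy-tailed.

Li and Liu (2022) carried out such an analysis for smooth nonconvex losses. Their strongest guarantee (Theorem 3.15, with the low-noise case in Theorem 3.17) is

$$F(\mathbf w_{T+1})-F^*=O\Big(\frac{\sigma^2\log(1/\delta)}{n}\Big)+\tilde O\Big(\frac1{n^2}\Big),\tag{1}$$

where $\sigma^2$ is the gradient variance at the optimum. Besides smoothness, a population PL condition and a Bernstein condition at the optimum, it requires:

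- the PL condition for every empirical risk;
- a sample size $n\gtrsim\kappa^2d$, where $d$ is the dimension and $\kappa$ the condition number;
- sub-Weibull noise along the trajectory and, beyond sub-Gaussian tails, a bound on $\eta_t\|\nabla F_S(\mathbf w_t)\|$;
- $T\asymp n^2$ iterations.

Without the condition on $n$, their bound is $\tilde O(d/n)$ (Theorem 3.11).

The first two requirements are the substantial ones. When $d\gg n$, a well-behaved population risk can have empirical risks with spurious minima far from the optimum. Each requirement excludes such landscapes. We allow them and study how long SGD takes to find the spurious minima. Our contributions are as follows.

(1.) We prove (1) with $T\asymp n$ and without any of the four requirements. After $\kappa$ passes, the leading term is a universal constant times $\sigma^2\log(1/\delta)/(\mu n)$, which is minimax optimal.

(2.) We bound the cost of further passes by $\tilde O\big(n^{-2}(T/n)^{8\kappa}\big)$. This holds even if the population risk has a continuum of minimizers.

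(3.) We show that the exponent $8\kappa$ is sharp. In particular, on some problems satisfying our assumptions, the choice $T\asymp n^2$ gives constant excess risk.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

### 1.1. Related Work

**Fast Rates under the PL Condition.** Uniform convergence of gradients gives bounds that depend on the dimension (Xu & Zeevi, 2020; Lei & Tang, 2021; Li & Liu, 2022). Tong et al. (2026) extend the $d/n$ rate to tails heavier than sub-Weibull, still assuming that every empirical risk is PL.

Stability removes the dimension by using curvature of the training objective. This was done in expectation by Lei and Ying (2021), and with high probability for strongly convex losses by Klochkov and Zhivotovskiy (2021). The closest result of this kind is by Zhu et al. (2025). For Lipschitz, smooth losses they obtain a dimension-free $\tilde O(1/n)$ rate for SGD at $T\asymp n$, and a low-noise $\tilde O(1/n^2)$ rate at $T\asymp n^2$.

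With a fresh example at each step, population PL suffices (Karimi et al., 2016; Madden et al., 2024). The standard bound there has an extra factor $\kappa$, and it does not cover reused data.

**Stability without Empirical Curvature.** For bounded, Lipschitz, smooth nonconvex losses and our step sizes, Hardt et al. (2016) prove uniform stability of order $T^{4\kappa/(4\kappa+1)}/n$. At $T=n$ this is only $n^{-1/(4\kappa+1)}$. We use two of their ideas: the expansion bound for a gradient step, and separate treatment of the examples drawn early. Splitting the sample into blocks is also familiar in stability theory (Feldman & Vondrák, 2019). Our additional step is to bound the early examples and the block fluctuations by a small multiple of a distance that the population PL condition controls.

**Lower Bounds.** Feldman (2016) used exponentially many nearly orthogonal directions to create overfitting in linear dimension. Schliserman et al. (2024) made a gradient method encode the sample in its iterate and then move toward a bad direction. Vansover-Hager et al. (2025) showed that multi-pass SGD overfits rapidly on nonsmooth convex losses. Our construction follows this general plan. It must also be smooth, leave the population risk exactly quadratic, and attain almost the largest expansion rate that smoothness permits.

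## 2. Preliminaries

### 2.1. Notations

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $P$, with $n\ge2$. For $\mathbf w\in\mathbb R^d$, put

$$F(\mathbf w)=\mathbb E f(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$

The loss and its gradient are integrable. The set $\mathcal W^*$ of minimizers of $F$ is nonempty, and $F^*=\min F$.

**Algorithm 1 (SGD).** Start at $\mathbf w_1=0$. Draw $j_1,j_2,\dots$ uniformly from $[n]$, independently of each other and of $S$, and set

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{j_t}),\qquad \eta_t=\frac4{\mu(t+t_0)}.$$

This is the schedule of Li and Liu with the population PL constant in place of the empirical one, which is $2\mu_S$ in their normalization.

For $\delta\in(0,1)$, write

$$L=\log(20/\delta),\qquad \ell=L+4\log n.$$

The letter $C$ denotes universal constants that may change between occurrences. The constant $C_0$ is a sufficiently large universal constant, chosen after them. The notation $O(\cdot)$ treats $\beta$, $\mu$ and the initial gap as fixed, and never hides dependence on $d$. The notation $\tilde O(\cdot)$ also hides powers of $\ell$, whose exponents may depend on $\kappa$.

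### 2.2. Assumptions

**Assumption 2.1 (Smoothness).** For every $z$, the map $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.

**Assumption 2.2 (Population PL Condition).** For some $\mu\in(0,\beta]$ and all $\mathbf w$,

$$F(\mathbf w)-F^*\le\|\nabla F(\mathbf w)\|^2/(2\mu).$$

We write $\kappa=\beta/\mu$.

**Assumption 2.3 (Noise at the Minimizers).** The variable $G(z)=\sup_{\mathbf w\in\mathcal W^*}\|\nabla f(\mathbf w;z)\|$ has $\sigma^2:=\mathbb EG^2<\infty$.

Fix any $B>0$ such that $B\ge(20n/\delta)^{1/q}\|G\|_{L_q}$ for some $q\in[2,\infty]$, and put

$$H^2=B^2/\mu+F(\mathbf w_1)-F^*.$$

*Remark 2.4.* The tails enter our bounds only through $B$. If $G$ is bounded, $B$ is a constant. If $G$ is sub-Weibull, meaning that $\mathbb E\exp((G/K)^{1/\theta})\le2$, then $q=\lceil\ell\rceil$ gives $B=O_\theta(K\ell^\theta)$. The Bernstein condition of Li and Liu gives $B=O(\ell)$ in the same way. Polynomial tails are also allowed, although the $\tilde O$ statements in this paper refer to sub-Weibull tails.

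If the minimizer is unique, Assumption 2.3 concerns one point. Otherwise it concerns all minimizers, since SGD may approach any of them.

## 3. Main Results

### 3.1. Nonconvex Learning with a Unique Minimizer

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold and $\mathcal W^*=\{\mathbf w^*\}$. With probability at least $1-\delta$,*

$$F(\mathbf w_{T+1})-F^*\le C\Big[\frac{\sigma^2L}{\mu}\Big(\frac1n+\frac\kappa T\Big)+\rho^2H^2\Big]\tag{2}$$

*in each of the following cases:*

*(a.) $n\ge C_0\kappa^2\ell$, $\;t_0=512\kappa^3L$, $\;T=\lceil n/(32\kappa)\rceil$, and $\rho:=\kappa^4L/n$;*

*(b.) $t_0=512\kappa^3\ell$, $\;T\ge n/(32\kappa)$, and*

$$\rho:=\frac{C_0\kappa^4\ell}{n}\Big(\frac{32\kappa T}{n}\Big)^{4\kappa}\le1.$$

*Remark 3.2.* Suppose $b'=\sup_z\|\nabla f(0;z)\|$ is finite, as in the heavy-tailed analysis of Li and Liu. Then $G\le b'+\beta\|\mathbf w^*\|$, and part (a) gives $O(\sigma^2L/n+L^2/n^2)$. This is the bound of their Theorem 3.15 in its most favorable, sub-Gaussian case, now without the four requirements in Section 1. For unbounded sub-Weibull $G$, the second term gains a factor $\ell^{2\theta}$. For nonnegative losses $\sigma^2\le2\beta F^*$, so $F^*=O(1/n)$ gives the $\tilde O(1/n^2)$ rate of their Theorem 3.17 in $O(n)$ steps.

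In part (a) few examples are reused. Part (b) covers the multi-pass regime. Once $T\ge\kappa n$, its leading term is $C\sigma^2L/(\mu n)$, an order that no estimator improves even for a Gaussian mean (Catoni, 2012).

There are two costs. Our offset $t_0$ is larger than that of Li and Liu. Also, for $T\ge n$ the remainder is small only when $n$ exceeds a threshold of order $\kappa^{\Theta(\kappa)}$. The constants in part (a) are polynomial in $\kappa$.

### 3.2. Nonconvex Learning with an Arbitrary Set of Minimizers

If $\mathcal W^*$ is not a single point, the population gradient does not control movement along it. The next theorem shows that this costs only logarithmic factors in the remainder when $\kappa$ is fixed.

**Theorem 3.3.** *Suppose Assumptions 2.1–2.3 hold. Let $\Lambda=C_0\kappa\ell$, $\;t_0=\Lambda^3$ and $T\ge n/\Lambda^8$, and assume*

$$\rho:=\frac{\Lambda^{18}}n\Big(\frac{\Lambda^8T}n\Big)^{4\kappa}\le1.$$

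*With probability at least $1-\delta$, inequality (2) holds and, for all $n/\Lambda^8\le t\le T$,*

$$\|\nabla F(\mathbf w_t)-\nabla F_S(\mathbf w_t)\|^2\le C\Big(\frac{\sigma^2L}n+\frac{\sigma^2}t+\mu\rho^2H^2\Big).$$

*Remark 3.4.* At $T\asymp n$, this replaces the $\tilde O(d/n)$ excess risk in Theorem 3.11 of Li and Liu by $O(\sigma^2L/n)+\tilde O(1/n^2)$. It gives the same order for the generalization error of gradients at times $t\asymp n$. We have not optimized the powers of $\Lambda$.

### 3.3. The Overfitting Exponent Is Sharp

We normalize $\mu=1$ in this subsection.

**Theorem 3.5.** *Fix $\kappa>1$ and $0<\kappa'<\kappa$. There are $c,c'>0$, depending only on $\kappa$ and $\kappa'$, such that the following holds for all sufficiently large $n$. Let $m=\lceil3n\log n\rceil$. There is a nonnegative $\kappa$-smooth loss in dimension $d\le c'n\log n$ with*

$$F(\mathbf w)-F^*=\tfrac12\|\mathbf w-\mathbf w^*\|^2,\qquad\|\mathbf w^*\|\le2,\qquad G\le5,$$

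*and $\sup_{\mathbf w,z}\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|\le c'$. For any $t_0\in[4\kappa,n]$, with probability at least $1-1/n$, Algorithm 1 satisfies*

$$F(\mathbf w_{T+1})-F^*\ge c\min\Big\{1,\ \frac1{m^2}\Big(\frac Tm\Big)^{8\kappa'}\Big\}\qquad\text{for all }T\ge3m.$$

Let $\mathcal R(n,T)$ be the supremum of the $(1-\delta)$-quantile of the excess risk of Algorithm 1 with $t_0=\Lambda^3$. The supremum is over all dimensions and all problems satisfying Assumptions 2.1–2.3 with $\mu=1$, $\beta=\kappa$, $G\le5$ and $F(0)-F^*\le2$.

**Corollary 3.6.** *Fix $\kappa>1$, $\delta\in(0,1/12)$ and $1\le\alpha<1+1/(4\kappa)$. As $n\to\infty$,*

$$\mathcal R(n,\lceil n^\alpha\rceil)=n^{\max\{-1,\;8\kappa(\alpha-1)-2\}+o(1)}.$$

*Remark 3.7.* Li and Liu conclude in their Remark 3.14 that further training does not cause overfitting under their hypotheses. Our results separate that conclusion from the fast rate. The rate needs neither empirical PL nor $n\gtrsim d$. Without both of them, however, the rate can be lost for every $\alpha>1+1/(8\kappa)$, and the risk can be of constant order for every $\alpha>1+1/(4\kappa)$. This happens in a dimension only logarithmically larger than $n$.

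## 4. Conclusions

Population curvature is enough for SGD with replacement to attain fast, dimension-free rates with high probability, and these rates persist for about $n^{1/(8\kappa)}$ passes. The upper and lower bounds agree in the exponent of $n$. They do not determine the logarithmic factors in the overfitting term, or its best dependence on $\kappa$ within the first few passes.

## A. Preliminaries for the Proofs

### A.1. Concentration Inequalities

**Lemma A.1** (Pinelis, 1994, Theorems 3.4 and 3.5). *Let $X_1,\dots,X_N$ be martingale differences in a Euclidean space with $\|X_i\|\le b$, and let $u>0$. Each of the following holds with probability at least $1-2e^{-u}$:*

*(a.) $\|\sum_iX_i\|\le v\sqrt{2u}+bu$, provided $\sum_i\mathbb E_{i-1}\|X_i\|^2\le v^2$ almost surely;*

*(b.) $\|\sum_iX_i\|\le b\sqrt{2Nu}$.*

**Lemma A.2.** *If $U_1,\dots,U_N\in[0,B]$ are independent and $\mathbb EU_i^2\le s^2$, then $\sum_iU_i^2\le2Ns^2+uB^2$ with probability at least $1-e^{-u}$.*

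*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_iU_i^2/B^2)\le\exp(2Ns^2/B^2)$. Apply Markov's inequality. □

### A.2. Reduction to Bounded Noise at the Minimizers

**Lemma A.3.** *There is a $\beta$-smooth loss with the same population risk whose noise variable is at most $B$ and has second moment at most $\sigma^2$. With probability at least $1-2e^{-L}$, it agrees with $f$ on the whole sample.*

*Proof.* Let $p=e^{-L}/n$, so that $B\ge p^{-1/q}\|G\|_{L_q}$ and $P(G>B)\le p$. Attach to each example an independent coin with success probability $p$. Let $\mathcal E$ be the event that $G>B$ or the coin succeeds. Then $p\le P(\mathcal E)\le2p$.

On $\mathcal E$, replace the loss by $\mathbb E[f(\mathbf w;z)\mid\mathcal E]$. This preserves $F$ and smoothness. By Hölder's inequality, the new noise variable on $\mathcal E$ is at most $\mathbb E[G\mid\mathcal E]\le p^{-1/q}\|G\|_{L_q}\le B$. By Jensen's inequality, its second moment does not increase. The sample meets $\mathcal E$ with probability at most $2np$. □

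### A.3. Conventions

For the upper bounds we use the loss of Lemma A.3. Dividing it by $\mu$ leaves the iterates unchanged, so we take $\mu=1$ and $\beta=\kappa$. Then $\sigma\le B\le H$. Write

$$\tau_t=t+t_0,\qquad\Delta_t=F(\mathbf w_t)-F^*,\qquad\nabla_t=\nabla F(\mathbf w_t),\qquad g_t=\nabla f(\mathbf w_t;z_{j_t}),$$

$$b_t=\nabla F_S(\mathbf w_t)-\nabla_t,\qquad\xi_t=g_t-\nabla F_S(\mathbf w_t).$$

The function $\zeta(\mathbf w;z)=\nabla f(\mathbf w;z)-\nabla F(\mathbf w)$ has mean zero and is $2\kappa$-Lipschitz in $\mathbf w$.

The PL condition implies quadratic growth, $F(\mathbf w)-F^*\ge\frac\mu2\operatorname{dist}(\mathbf w,\mathcal W^*)^2$ (Karimi et al., 2016, Theorem 2 and Appendix A). Together with smoothness, this gives

$$\operatorname{dist}(\mathbf w_t,\mathcal W^*)^2\le2\Delta_t\le\|\nabla_t\|^2\le2\kappa\Delta_t,\qquad\|\nabla f(\mathbf w_t;z)\|\le G(z)+\kappa\sqrt{2\Delta_t}.\tag{3}$$

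By Lemma A.2, with probability at least $1-e^{-L}$,

$$\frac1n\sum_iG(z_i)^2\le\hat\sigma^2:=2\sigma^2+\frac{B^2L}n.\tag{4}$$

## B. Two Basic Lemmas

The first lemma bounds the population risk in terms of the bias. Its weights are those used by Li and Liu (2022), and the induction on a bounded potential follows Gorbunov et al. (2020). Put

$$a_t=\big(\|b_t\|-\|\nabla_t\|/8\big)_+.$$

**Lemma B.1 (Optimization).** *Fix a sample satisfying (4), an integer $N\ge1$, and numbers $V\ge0$ and $u\ge1$ with $t_0\ge512\kappa^3u$. With probability at least $1-2e^{-u}$ over the indices, the inequality $\sum_{t\le N}\tau_ta_t^2\le V$ implies*

$$\Delta_{N+1}\le C\Big(\frac{V+t_0^2H^2}{\tau_N^2}+\frac{\kappa u\hat\sigma^2}{\tau_N}\Big).$$

*Proof.* Let $G_t=G(z_{j_t})$. Smoothness gives

$$\Delta_{t+1}\le\Delta_t-\eta_t\|\nabla_t\|^2-\eta_t\langle\nabla_t,b_t+\xi_t\rangle+\tfrac\kappa2\eta_t^2\|g_t\|^2.$$

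By the definition of $a_t$, by (3), and because $\eta_t\le1/(4\kappa^3)$,

$$-\langle\nabla_t,b_t\rangle\le\tfrac14\|\nabla_t\|^2+2a_t^2,\qquad\tfrac\kappa2\eta_t^2\|g_t\|^2\le\kappa\eta_t^2G_t^2+\tfrac{\eta_t}4\|\nabla_t\|^2,\qquad\tfrac{\eta_t}4\|\nabla_t\|^2\ge\tfrac2{\tau_t}\Delta_t.$$

Set $X_t=\tau_{t-1}\tau_{t-2}\Delta_t$ and $Y_t=-4\tau_{t-1}\langle\nabla_t,\xi_t\rangle$. Combining these estimates and multiplying by $\tau_t\tau_{t-1}$ yields

$$X_{t+1}\le X_t+Y_t-\tau_{t-1}\|\nabla_t\|^2+8\tau_ta_t^2+16\kappa G_t^2.\tag{5}$$

Define

$$\bar X=2^{12}\big(V+t_0^2\Delta_1+\kappa u\tau_N\hat\sigma^2+\kappa u^2B^2\big),\qquad\lambda=2u/\bar X.$$

If $t\le N$ and $X_t\le\bar X$, then $\tau_{t-1}\sqrt{2\Delta_t}\le2\sqrt{\bar X}$. Hence (3) and (4) give

$$|Y_t|\le16B\sqrt{\kappa\bar X}+\frac{32\kappa^{3/2}\bar X}{t_0},\qquad\mathbb E_{j_t}Y_t^2\le\tau_{t-1}\|\nabla_t\|^2\Big(32\tau_N\hat\sigma^2+\frac{128\kappa^2\bar X}{t_0}\Big).$$

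It follows that $\lambda|Y_t|\le1$ and $\lambda\mathbb E_{j_t}Y_t^2\le\tau_{t-1}\|\nabla_t\|^2$. Since $\mathbb E_{j_t}Y_t=0$ and $e^x\le1+x+x^2$ for $|x|\le1$, the process

$$\exp\Big(\lambda\sum_{s\le t}\mathbb 1\{X_s\le\bar X\}\big(Y_s-\tau_{s-1}\|\nabla_s\|^2\big)\Big),\qquad t\le N,$$

is a supermartingale. By Ville's inequality, all the sums in it are at most $u/\lambda=\bar X/2$ with probability at least $1-e^{-u}$. By Lemma A.2, also $\sum_{t\le N}G_t^2\le2N\hat\sigma^2+uB^2$ with probability at least $1-e^{-u}$.

On these events, suppose $\sum_{t\le N}\tau_ta_t^2\le V$ and $X_1,\dots,X_t\le\bar X$. Summing (5) gives

$$X_{t+1}\le t_0^2\Delta_1+\bar X/2+8V+16\kappa(2N\hat\sigma^2+uB^2)\le\bar X.$$

By induction, $X_{N+1}\le\bar X$. The claim follows since $\kappa u^2\le t_0^2$. □

The second lemma controls the reuse of examples. For an integer $m\ge1$, let

$$J=[n]\setminus\{j_1,\dots,j_{m-1}\},\qquad\Gamma_t=\max_{s<t}\|g_s\|,$$

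with $\Gamma_1=0$.

**Lemma B.2 (Generalization).** *Let $k$ be an integer with $2\ell\le k\le n$. Let $\mathbf v$ be either a fixed point or $\mathbf w_m$. With probability at least $1-2nTe^{-\ell}$, for all $t\le T$,*

$$\Big\|\frac1n\sum_{i\in J}\big[\zeta(\mathbf w_t;z_i)-\zeta(\mathbf v;z_i)\big]\Big\|\le6\kappa\sqrt{\frac\ell k}\,\|\mathbf w_t-\mathbf v\|+\frac{4k}n\Gamma_t\Big(\frac tm\Big)^{4\kappa}\mathbb 1\{t>m\}.$$

*Proof.* Condition on the index sequence, and partition $J$ into at most $\lceil n/k\rceil\le2n/k$ blocks of size at most $k$. For a block $I$, let $\mathbf w^I_t$ be the run that skips every step with $j_s\in I$ and keeps the other step sizes unchanged.

The pair $(\mathbf w_t^I,\mathbf v)$ does not depend on $(z_i)_{i\in I}$. By Lemma A.1(b) and a union bound, with the stated probability, all $I$ and all $t\le T$ satisfy

$$\Big\|\sum_{i\in I}\big[\zeta(\mathbf w^I_t;z_i)-\zeta(\mathbf v;z_i)\big]\Big\|\le2\kappa\sqrt{2k\ell}\,\|\mathbf w^I_t-\mathbf v\|.$$

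Replacing $\mathbf w_t^I$ by $\mathbf w_t$ on both sides costs at most $4\kappa k\|\mathbf w_t-\mathbf w_t^I\|$. After summing over blocks, the left side of the lemma is at most

$$6\kappa\sqrt{\ell/k}\,\|\mathbf w_t-\mathbf v\|+\frac{4\kappa k}nD_t,\qquad D_t:=\sum_I\|\mathbf w_t-\mathbf w_t^I\|.$$

No step before time $m$ is skipped, so $D_t=0$ for $t\le m$. Each later step is skipped by at most one run, and a gradient step is $(1+\kappa\eta_s)$-Lipschitz. Therefore

$$D_{s+1}\le(1+\kappa\eta_s)D_s+\eta_s\|g_s\|.$$

For $t>m$ this gives

$$D_t+\frac{\Gamma_t}\kappa\le\frac{\Gamma_t}\kappa\prod_{s=m}^{t-1}\Big(1+\frac{4\kappa}{\tau_s}\Big)\le\frac{\Gamma_t}\kappa\Big(\frac tm\Big)^{4\kappa},$$

where we used $t_0\ge1$. □

## C. Proof of Main Results

The hypotheses of Theorems 3.1 and 3.3 imply $\ell\le n$ and $T\le n^2$. Recall that $n^4e^{-\ell}=e^{-L}=\delta/20$.

### C.1. Proof of Theorem 3.1

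Take $m=\lceil n/(32\kappa)\rceil$ and $k=\lceil96^2\kappa^2\ell\rceil$, which is at most $n$ for $C_0$ large. By Lemma A.1(a), with probability at least $1-2e^{-L}$,

$$\|\nabla F_S(\mathbf w^*)\|\le\sigma\sqrt{2L/n}+BL/n.$$

Since $\nabla F(\mathbf w^*)=0$,

$$b_t=\nabla F_S(\mathbf w^*)+\frac1n\sum_{i=1}^n\big[\zeta(\mathbf w_t;z_i)-\zeta(\mathbf w^*;z_i)\big].$$

At most $n/(32\kappa)$ indices lie outside $J$, and together they contribute at most $\|\mathbf w_t-\mathbf w^*\|/16$. For the remaining indices, apply Lemma B.2 with $\mathbf v=\mathbf w^*$. Its first term is also at most $\|\mathbf w_t-\mathbf w^*\|/16$. By (3), $\|\mathbf w_t-\mathbf w^*\|\le\|\nabla_t\|$, so for all $t\le T$,

$$a_t\le\sigma\sqrt{\frac{2L}n}+\frac{BL}n+\frac{4k}n\Gamma_t\Big(\frac Tm\Big)^{4\kappa}\mathbb 1\{t>m\}.\tag{6}$$

We claim that $a_t\le\bar b:=\sigma\sqrt{2L/n}+BL/n+\rho H$ for all $t\le T$. In case (a), $T=m$ and the claim follows from (6).

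In case (b), $\bar b\le4H$. Take the events of Lemma B.1 for all $N<T$, with $u=\ell$ and $V=\tau_N^2\bar b^2$. If the claim holds before time $t$, these events give $\Delta_s\le CH^2$ for $s\le t$. Then $\Gamma_t\le C\kappa H$ by (3). For $C_0$ large, the last term of (6) is at most $\rho H$, which completes the induction.

Finally, apply Lemma B.1 with $N=T$, $u=L$ and $V=\tau_T^2\bar b^2$:

$$\Delta_{T+1}\le C\Big(\bar b^2+\frac{\kappa\sigma^2L}T+\frac{\kappa B^2L^2}{nT}+\frac{t_0^2H^2}{T^2}\Big).$$

In both cases $BL/n\le\rho H$, and the last two terms are at most $C\rho^2H^2$ because $T\ge n/(32\kappa)$. This proves (2). Including Lemma A.3 and (4), the failure probability is at most $7e^{-L}+(2nT+2T)e^{-\ell}\le\delta$. □

### C.2. Proof of Theorem 3.3

The hypotheses give $\Lambda^{18}/n\le\rho\le1$. Set

$$m=\lceil n/\Lambda^8\rceil,\qquad k=\lceil\Lambda^{16}\rceil,\qquad\bar b=4\sigma\sqrt{L/n}+\rho H,\qquad\nu_s=\bar b+\frac\sigma{\sqrt{\tau_s}}+\frac{t_0H}{\tau_s}.$$

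Then $\bar b\le5H$, the sequence $\nu_s$ decreases, and $\log(e\tau_T/t_0)\le\ell$. The definitions also give

$$\frac{\hat\sigma^2}{\tau_s}\le2\nu_s^2,\qquad\nu_m\le3\Lambda^4\bar b,\qquad\frac1n\sum_{s<m}\nu_s\le\frac{\bar b}{\Lambda^8}+\frac{2\sigma}{\Lambda^4\sqrt n}+\frac{t_0H\ell}n\le\frac{C\bar b}{\Lambda^4}.\tag{7}$$

We show by induction that $\|b_t\|\le\nu_t$ for all $t\le T$. Steps 1–3 define the events on which the induction runs.

**Step 1: risk along the trajectory.** Apply Lemma B.1 with

$$V=\sum_{s\le N}\tau_s\nu_s^2\le3\big(\tau_N^2\bar b^2+\tau_N\sigma^2+t_0^2H^2\log(\tau_N/t_0)\big).$$

On its event, the inequalities $\|b_s\|\le\nu_s$ for $s\le N$ imply

$$\Delta_{N+1}\le C\Big(\bar b^2+\frac{\kappa u\hat\sigma^2}{\tau_N}+\frac{t_0^2H^2}{\tau_N^2}\log\frac{e\tau_N}{t_0}\Big).\tag{8}$$

We take these events with $u=\ell$ for every $N<T$, and with $u=L$ for $N=T$.

Call time $s$ *good* if $\Delta_s\le C_1\min\{H^2,\kappa\ell\nu_s^2\}$. This property depends only on $\mathbf w_s$. Choose the universal constant $C_1$ large enough that time $1$ is good and, by (7), that (8) makes time $N+1$ good. For $C_0$ large, (3) shows that at a good time

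$$\|\nabla_s\|\le\Lambda\nu_s,\qquad\|\nabla f(\mathbf w_s;z)\|\le\min\{C\kappa H,\ G(z)+\Lambda^{3/2}\nu_s\}.\tag{9}$$

**Step 2: movement of the iterates.** Condition on a sample satisfying (4). For $s<t\le T$, consider the martingale sum

$$\sum_{r=s}^{t-1}\eta_r\xi_r\mathbb 1\{r\text{ is good}\}.$$

By (9), its increments are at most $C\kappa H/\tau_s\le\nu_s$. By (7) and $t_0=\Lambda^3$, its total conditional variance is at most

$$\frac{32}{\tau_{s-1}}\big(\hat\sigma^2+\Lambda^3\nu_s^2\big)\le C\nu_s^2.$$

Lemma A.1(a) bounds its norm by $C\ell\nu_s$ for all pairs $s<t$, except with probability $2T^2e^{-\ell}$.

Suppose $\|b_r\|\le\nu_r$ for all $r<t$. Then all times up to $t$ are good, and $\|\nabla F_S(\mathbf w_r)\|\le(\Lambda+1)\nu_s$ for $s\le r<t$. Since $\sum_{r\le T}\eta_r\le4\ell$,

$$\|\mathbf w_t-\mathbf w_s\|\le C\ell\Lambda\nu_s\le\Lambda^2\nu_s\qquad(s<t).\tag{10}$$

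**Step 3: gradients at first use.** Let $s_i$ be the first time index $i$ is drawn, and write $\wedge$ for the minimum. For $r\le m$, define

$$M_r=\frac1n\sum_{i=1}^n\zeta(\mathbf w_{s_i\wedge r};z_i)\,\mathbb 1\{s_i\wedge r\text{ is good}\}.$$

Condition on the index sequence and reveal the examples in increasing order of $s_i$. The point $\mathbf w_{s_i\wedge r}$ depends only on examples revealed before $z_i$, so $nM_r$ is a martingale sum. By (9), its increments are at most $C\kappa H$. Since the $s_i$ are distinct, Lemma A.1(a) applies with

$$v=\sqrt{2n}\,\sigma+\sqrt2\,\Lambda^{3/2}\Big(\sum_{s<m}\nu_s+\sqrt n\,\nu_r\Big).$$

For $u\le\ell$, using (7) and $n\ge\Lambda^{18}$, we obtain with probability at least $1-2e^{-u}$

$$\|M_r\|\le2\sigma\sqrt{u/n}+C\bar b/\Lambda^2+C\nu_r/\Lambda^7.$$

For $r<m$ take $u=\ell$. Then $\tau_r\le2n/\Lambda^8$, so the first term is at most $C\nu_r/\Lambda$. For $r=m$ take $u=L$ and use (7). This gives

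$$\|M_r\|\le C\nu_r/\Lambda\quad(r<m),\qquad\|M_m\|\le\bar b/2+C\bar b/\Lambda.\tag{11}$$

**Step 4: the induction.** Take also the event of Lemma B.2 with $\mathbf v=\mathbf w_m$. Suppose $\|b_s\|\le\nu_s$ for $s<t$, and let $r=t\wedge m$. All times up to $t$ are good, so

$$b_t=M_r+\frac1n\sum_{i:\,s_i<r}\big[\zeta(\mathbf w_t;z_i)-\zeta(\mathbf w_{s_i};z_i)\big]+\frac1n\sum_{i:\,s_i\ge r}\big[\zeta(\mathbf w_t;z_i)-\zeta(\mathbf w_r;z_i)\big].$$

By (10) and (7), the second term has norm at most

$$\frac{2\kappa\Lambda^2}n\sum_{s<m}\nu_s\le C\bar b/\Lambda.$$

The third term vanishes if $t\le m$. If $t>m$, Lemma B.2 together with (7), (9) and (10) bounds its norm by

$$6\kappa\sqrt{\frac\ell k}\,\Lambda^2\nu_m+\frac{Ck\kappa H}n\Big(\frac Tm\Big)^{4\kappa}\le\frac{C\bar b}\Lambda+\frac{C\rho H}\Lambda\le\frac{C\bar b}\Lambda.$$

Combining these bounds with (11) gives $\|b_t\|\le(1/2+C/\Lambda)\nu_t\le\nu_t$ for $C_0$ large. This closes the induction.

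For $t\ge n/\Lambda^8$ we have $t_0H/\tau_t\le\rho H$, so the gradient bound in the theorem follows. Inequality (8) with $N=T$ and $u=L$ gives (2), because $\kappa L^2/(nT)$ and $t_0^2\ell/T^2$ are both at most $\rho^2$. The total failure probability is at most

$$7e^{-L}+(2T+2T^2+2m+2nT)e^{-\ell}\le15e^{-L}\le\delta.\qquad\square$$

### C.3. Proof of Theorem 3.5

The parameter has two parts, $\mathbf w=(\mathbf x,\mathbf y)$. The first records the sample. The second receives a push of order $1/m$ in a direction determined by that record, and every training example then amplifies the push.

Let $\epsilon\in(0,1)$ be small enough in terms of $\kappa$ and $\kappa'$. The constants $C$ below do not depend on $\epsilon$. Let $z$ be uniform on $[n^3]$. For each $n$-element set $A\subset[n^3]$, define

$$s_A(z)=1\ \text{ if }z\in A,\qquad s_A(z)=-\frac1{n^2-1}\ \text{ otherwise}.$$

Then $\mathbb Es_A(z)=0$, and $s_A\in[-\epsilon,1]$ for large $n$.

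**Step 1: the amplifying term.** Choose $\gamma=\gamma(\epsilon)\in(0,1)$ and a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\log\gamma]$, is $1$ on $[0,\infty)$, and satisfies $|\omega'|,|\omega''|\le\epsilon$.

There are at most $n^{3n}$ sets $A$. Normalized random sign vectors, Hoeffding's inequality and a union bound give unit vectors $\mathbf v_A$ in dimension $O_\epsilon(n\log n)$ with

$$|\langle\mathbf v_A,\mathbf v_{A'}\rangle|\le\epsilon\gamma^2/3\qquad(A\ne A').$$

With $u_A=\langle\mathbf y,\mathbf v_A\rangle$, put

$$W_A=\omega\Big(\log\frac{|u_A|}{\|\mathbf y\|}\Big)\,\omega(-\log\|\mathbf y\|),\qquad q_A(\mathbf y)=\tfrac12u_A^2W_A,\qquad Q_z=\sum_As_A(z)q_A,$$

where $q_A=0$ when $u_A=0$. Each $q_A$ is smooth away from the origin, is continuously differentiable with zero gradient at the origin, and vanishes for $\|\mathbf y\|\ge1/\gamma$.

Call $A$ *active* at $\mathbf y\ne0$ if $|u_A|\ge\gamma\|\mathbf y\|$. An inactive $q_A$ vanishes near $\mathbf y$. By Gershgorin's theorem, any family of at most $3/\gamma^2$ of the vectors has a Gram matrix of norm at most $1+\epsilon$. There cannot be $\lfloor2/\gamma^2\rfloor+1$ active sets, since they would give $\sum u_A^2>2\|\mathbf y\|^2$. Consequently

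$$\sum_{A\text{ active}}\langle\mathbf h,\mathbf v_A\rangle^2\le(1+\epsilon)\|\mathbf h\|^2\qquad\text{for every }\mathbf h.\tag{12}$$

Differentiate in a unit direction $\mathbf h$. For active $A$, write $u_A'=\langle\mathbf h,\mathbf v_A\rangle$ and $\varrho=|u_A'/u_A|+1/\|\mathbf y\|$. The chain rule gives $|W_A'|\le2\epsilon\varrho$ and $|W_A''|\le6\epsilon\varrho^2$. Hence

$$\big|q_A''-(u_A')^2W_A\big|\le14\epsilon\big((u_A')^2+u_A^2/\|\mathbf y\|^2\big).$$

Summing and using (12), we obtain, away from the origin,

$$-C\epsilon I\preceq\nabla^2Q_z\preceq(1+C\epsilon)I.\tag{13}$$

**Step 2: the term that reads the sample.** By the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2), there is a matrix $\Phi$ with $O(n\log n)$ rows and columns $\phi_1,\dots,\phi_{n^3}$ such that

$$\tfrac12\|\mathbf a\|\le\|\Phi\mathbf a\|\le2\|\mathbf a\|$$

whenever $\mathbf a$ has at most $2n$ nonzero entries. Let $r=e^{-16}/(8m)$, and define the closed convex sets

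$$R_A=\{\Phi\mathbf a:\ \mathbf a(i)\ge8r\text{ for }i\in A,\ \ \mathbf a(i)=0\text{ for }i\notin A\}.$$

If $\mathbf a$ is supported in an $n$-element set $A'\ne A$, a coordinate in $A\setminus A'$ shows that

$$\operatorname{dist}(\Phi\mathbf a,R_A)\ge4r.\tag{14}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$. Put

$$\chi_A(\mathbf x)=\chi\big(\operatorname{dist}(\mathbf x,R_A)^2/r^2\big),\qquad U_z(\mathbf x,\mathbf y)=r^2\sum_As_A(z)\chi_A(\mathbf x)\tanh(u_A/r).$$

The squared distance to a closed convex set has a $2$-Lipschitz gradient whose norm is twice the distance. So $\nabla\chi_A$ is bounded by $C/r$ and is $C/r^2$-Lipschitz. By (14), the supports of the $\chi_A$ are separated. Therefore $|U_z|\le r^2$, $\|\nabla U_z\|\le Cr$, and $\nabla U_z$ is $C$-Lipschitz.

**Step 3: the loss.** Define

$$f(\mathbf x,\mathbf y;z)=\tfrac12\|\mathbf x-\phi_z\|^2+\tfrac12\|\mathbf y\|^2-(1+\kappa')Q_z(\mathbf y)-\epsilon U_z(\mathbf x,\mathbf y)+c_0.$$

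By (13), its smoothness constant is at most $\max\{1,\kappa'\}+C\kappa\epsilon\le\kappa$. The functions $Q_z$, $U_z$ and their gradients are bounded independently of $n$. Thus a suitable constant $c_0$ makes $f$ nonnegative, and the gradient noise is uniformly bounded.

Since $\mathbb Es_A=0$, the population risk is the stated quadratic, with $\mathbf w^*=(\mathbb E\phi_z,0)$. Also $\|\mathbf w^*\|\le2$ and $G\le4+C\epsilon r\le5$.

**Step 4: the trajectory.** With probability at least $1-1/(2n)-ne^{-m/n}\ge1-1/n$, the examples are distinct and every index is drawn during $(m,2m]$. Work on this event, and let $A_0=\{z_1,\dots,z_n\}$. Note that $\eta_t\le1/\kappa<1$.

Define $\mathbf a_1=0$ and $\mathbf a_{t+1}=(1-\eta_t)\mathbf a_t+\eta_t\mathbf e_{z_{j_t}}$, where $\mathbf e_i$ is the $i$-th standard basis vector. Since $\epsilon\|\nabla U_z\|\le r$, induction gives

$$\|\mathbf x_t-\Phi\mathbf a_t\|\le r.$$

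The vector $\mathbf a_t$ is supported in $A_0$. By (14), every $\chi_A$ with $A\ne A_0$ vanishes near $\mathbf x_t$.

On the line spanned by $\mathbf v_{A_0}$, the gradients of $q_A$ for $A\ne A_0$ vanish, and $\nabla q_{A_0}$ is parallel to the line. Hence $\mathbf y_t=p_t\mathbf v_{A_0}$, where $p_1=0$ and

$$p_{t+1}=\psi_t(p_t)+\eta_t\epsilon r\,\chi_{A_0}(\mathbf x_t)\operatorname{sech}^2(p_t/r).\tag{15}$$

Here $\psi_t$ is the gradient step for the $\kappa$-smooth function $p\mapsto p^2/2-(1+\kappa')q_{A_0}(p\mathbf v_{A_0})$. It is nondecreasing because $\eta_t\le1/\kappa$, and it equals $(1+\kappa'\eta_t)p$ on $[0,1]$. It follows that $p_t\ge0$ and

$$p_{t+1}\ge\min\{1,(1+\kappa'\eta_t)p_t\}.\tag{16}$$

For $m<t\le3m$ we have $1/m\le\eta_t\le4/m$. So for $2m<t\le3m$, every coordinate of $\mathbf a_t$ in $A_0$ is at least

$$\frac1m\Big(1-\frac4m\Big)^{2m}\ge\frac{e^{-16}}m=8r,$$

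and therefore $\chi_{A_0}(\mathbf x_t)=1$. During these $m$ steps, either $p_t$ exceeds $r$ at some time, or (15) increases it by at least $\epsilon r/(3m)$ at each step. In both cases, using (16), $p_{3m+1}\ge\epsilon r/3$.

For $T\ge3m$, inequality (16) and $\log(1+x)\ge x-x^2/2$ now give

$$p_{T+1}\ge\min\Big\{1,\ \frac{\epsilon r}3\prod_{t=3m+1}^T\Big(1+\frac{4\kappa'}{t+t_0}\Big)\Big\}\ge c_1\min\Big\{1,\ \frac1m\Big(\frac Tm\Big)^{4\kappa'}\Big\},$$

where $c_1>0$ depends only on $\kappa$ and $\kappa'$. The excess risk is at least $p_{T+1}^2/2$. □

### C.4. Proof of Corollary 3.6

For the upper bound, apply Theorem 3.3 with $B=5$. Here $\rho=n^{4\kappa(\alpha-1)-1+o(1)}$, which is at most $1$ for large $n$.

For $\alpha>1$, Theorem 3.5 gives the lower bound $n^{8\kappa'(\alpha-1)-2-o(1)}$ for every $\kappa'<\kappa$. Let $\kappa'\uparrow\kappa$.

It remains to prove a lower bound of order $1/n$. Take $f(w;z)=(w-z)^2/2$ with $z$ uniform on $\{-1,1\}$. Given the indices, $w_{T+1}=\sum_ic_iz_i$ with

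$$\sum_ic_i=1-\prod_{t\le T}(1-\eta_t)\ge\tfrac12$$

once $T\ge t_0$. The conditional second moment of $w_{T+1}$ is therefore at least $1/(4n)$, and its fourth moment is at most three times the square of the second. By the Paley–Zygmund inequality, the excess risk is at least $1/(16n)$ with probability at least $1/12>\delta$. □
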